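# DRAM: Error probabilities on bounded and unbounded supports

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the probability that the average of a bounded function along $n$ steps of the two-stage DRAM algorithm misses its expectation by a given amount. The covariance has the usual positive regularization and is otherwise unconstrained. This probability decays exponentially for all bounded functions if and only if the target density is, up to a null set, bounded and of bounded support. For bounded densities satisfying a local cone condition in the tails we prove a Bernstein-type inequality. If moreover the density is $O(e^{-c|x|^p})$ on $\mathbb R^d$, $p>1$, the error probability is at most $\exp(-cn^\beta)$ for large $n$, where $\beta=p(d+2)/(p(d+2)+d(d+1))$. For every $d$ and $p$ a smooth target attains this exponent. For a one-dimensional Gaussian target the exact exponent is $3/4$. The results also hold for the Adaptive Metropolis algorithm.

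**Keywords** Adaptive Markov chain Monte Carlo · Delayed rejection · Concentration inequalities · Large deviations

## 1 Introduction and motivation

A Markov chain Monte Carlo run estimates $\pi(f)=\int f\pi$ by $I_n=\frac1n\sum_{t=0}^{n-1}f(X_t)$. A law of large numbers says that the estimate is eventually right. The reliability of a finite run is measured by the error probability $P(|I_n-\pi(f)|>\delta)$. For a geometrically ergodic chain and bounded $f$, this is exponentially small in $n$ (Dedecker and Gouëzel, 2015). We ask what happens when the proposal is adapted.

The DRAM algorithm of Haario et al. (2006) joins delayed rejection (Tierney and Mira, 1999) to the Adaptive Metropolis (AM) algorithm (Haario et al., 2001). Their Theorem 4 states that $I_n\to\pi(f)$ almost surely when $f$ and $\pi$ are bounded and $\pi$ has bounded support. It gives no rate.

The closest later result is that of Saksman and Vihola (2010). They prove a strong law, also for some unbounded $f$, and a central limit theorem for unconstrained AM on differentiable targets with super-exponential tails and regular contours. Their tail estimates are polynomial in $n$ and concern an auxiliary constrained process. Further convergence criteria are given by Andrieu and Moulines (2006), Atchadé and Fort (2010), Laitinen and Vihola (2026) and Chotard (2026).

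Quantitative results exist in other settings. They include concentration under curvature assumptions (Pillai and Smith, 2013), almost sure rates under increasingly rare adaptation (Hofstadler et al., 2024), bounds for the law of $X_n$ (Brown and Rosenthal, 2024), and large deviations for self-interacting chains on finite spaces (Budhiraja et al., 2023). We know of no earlier determination of the order of the error probability for unconstrained AM or DRAM on an unbounded support.

We prove the following for two-stage DRAM and for AM, with regularization $\varepsilon>0$ and bounded $f$.

- **A non-asymptotic ergodic theorem** (Theorem 9). It holds under a local cone condition (T), which requires no smoothness and covers the targets of both Haario et al. (2006) and Saksman and Vihola (2010). If also $\pi(x)=O(e^{-c|x|^p})$ with $p>1$, it gives, for large $n$,
$$P(|I_n-\pi(f)|>\delta)\le \exp\big(-c\,n^{p/(p+\kappa)}\big),\qquad \kappa=\frac{d(d+1)}{d+2}.$$
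- **Optimality of the exponent** (Theorems 15 and 16). For every $d$ and $p>1$, a smooth target in this class has a matching lower bound. For $d=1$, so does every target in the class that satisfies the growth condition (G) of Section 6.
- **A characterization** (Theorem 12). Up to null sets, the hypotheses of Haario et al. (2006) are necessary and sufficient for exponential decay for all bounded $f$.

Thus adaptation destroys exponential concentration even for a Gaussian target. An early excursion into the tails inflates the empirical covariance, and afterwards almost every proposal is rejected for a long time.

Sections 2 and 3 collect estimates for the delayed rejection kernel and the adapted covariance. Section 4 treats a fixed covariance, uniformly in its size. Section 5 proves the ergodic theorem and the characterization. Section 6 gives the examples that establish optimality.

Throughout, $A$ and $c$ are positive constants that may change from line to line. They may depend on the target, the starting point and the tuning parameters, but not on the current state, the current covariance, or the quantities $n,L,R$ below. In statements about a fixed error $\delta$ they may also depend on $f$ and $\delta$. All functions are Borel measurable, and $B(x,r)$ is a closed Euclidean ball.

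## 2 Delayed rejection

Let $\pi:\mathbb R^d\to[0,\infty)$ be a probability density and $S=\{\pi>0\}$. For $x\in S$ put $\alpha(x,y)=1\wedge\pi(y)/\pi(x)$. Write $q_C$ for the density of $N(0,C)$, and fix $\gamma>0$.

From $x$, a first candidate is drawn from $N(x,C)$. If it is rejected, a second is drawn from $N(x,\gamma C)$. Formulas (8)–(11) of Haario et al. (2006) give the kernel $Q_C(x,dy)=k_C(x,y)\,dy+r_C(x)\delta_x(dy)$, where
$$k_C(x,y)=q_C(y-x)\alpha(x,y)+q_{\gamma C}(y-x)J_C(x,y),$$
$$J_C(x,y)=\frac1{\pi(x)}\int\min\big\{q_C(w-x)(\pi(x)-\pi(w))_+,\ q_C(w-y)(\pi(y)-\pi(w))_+\big\}\,dw .$$
This kernel is reversible for $\pi$, and $0\le J_C\le\alpha$. Replacing $J_C$ by $0$ gives the Metropolis kernel. Every proof below remains valid in that case.

Fix $\varepsilon_0>0$, and let $\mathcal C$ be the set of symmetric matrices $C\ge\varepsilon_0I$. Define
$$\tau_C=\det(C/\varepsilon_0)^{1/2},\qquad |z|_C^2=z^TC^{-1}z,\qquad g_C(z)=e^{-|z|_C^2/2}.$$
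Then $\tau_C\ge1$ on $\mathcal C$, and $\tau_Cq_C$ is a fixed multiple of $g_C$. We measure time in units of $\tau_C$ by setting
$$j_C=\tau_Ck_C,\qquad \mathcal L_Ch(x)=\tau_C(Q_Ch-h)(x)=\int j_C(x,y)\,(h(y)-h(x))\,dy .$$
Let $D(C,C')$ be the least $r\ge0$ with $e^{-r}C\le C'\le e^rC$. Note that $|\log\tau_C-\log\tau_{C'}|\le \frac d2D(C,C')$.

**Lemma 1.** *Let $C,C'\in\mathcal C$, $x\in S$ and $\bar\gamma=1\vee\gamma$.*

*(a) $c\,g_C(y-x)\alpha(x,y)\le j_C(x,y)\le A\,g_{\bar\gamma C}(y-x)\alpha(x,y)$.*

*(b) If $\pi(y)\le\pi(x)\wedge\pi(y')$ and $|y-y'|\le\eta\le1$, then $j_C(x,y)\le Aj_C(x,y')+Ae^{-1/\eta^2}$.*

*(c) $|j_C(x,y)-j_{C'}(x,y)|\le A\,D(C,C')\,\alpha(x,y)$.*

**Proof:** Part (a) follows from $0\le J_C\le\alpha$.

For (b), let $|h|\le\eta$. If $|z|_C\le2/\eta$, then $|z+h|_C^2\le|z|_C^2+A$. Otherwise $g_C(z)=g_{2C}(z)^2\le e^{-1/\eta^2}g_{2C}(z)$. Hence
$$g_C(z)\le Ag_C(z+h)+e^{-1/\eta^2}g_{2C}(z),$$
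and likewise for $\gamma C$. Apply this to the factor $q_C(w-y)$ in $J_C$. Since $\pi(y)\le\pi(x)\wedge\pi(y')$, we get $J_C(x,y)\le AJ_C(x,y')+Ae^{-1/\eta^2}$. Applying it also to the two Gaussian factors in $j_C$ proves (b).

For (c), choose linear coordinates in which $C=I$ and $C'=\mathrm{diag}(e^{r_i})$, so that $|r_i|\le D=D(C,C')$. Put $C_u=\mathrm{diag}(e^{ur_i})$ for $0\le u\le1$, and write $|\cdot|_u=|\cdot|_{C_u}$. The $u$-derivatives of $\log g_{C_u}(z)$, $\log g_{\gamma C_u}(z)$ and $\log q_{C_u}(z)$ have modulus at most $AD(1+|z|_u^2)$.

The derivative of the minimum in $J_{C_u}$ therefore has modulus at most that minimum times $AD(1+|w-x|_u^2+|w-y|_u^2)$. The last bracket is at most $3(1+|x-y|_u^2)(1+|w-x|_u^2)$, and the same holds with $x$ and $y$ exchanged. Bounding the minimum by either entry and integrating gives
$$|\partial_uJ_{C_u}(x,y)|\le AD(1+|x-y|_u^2)\,\alpha(x,y).$$
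The Gaussian factors in $j_{C_u}$ absorb $1+|x-y|_u^2$. Integration over $u$ proves (c). □

Since $\alpha(x,y)\le\pi(y)/\pi(x)$, part (a) also gives
$$1-r_C(x)\le \frac{A}{\tau_C\,\pi(x)}.\tag{1}$$

## 3 Adaptive MCMC

Fix $X_0=x_0\in S$, constants $s_d,\varepsilon>0$, an integer $n_0\ge1$ and a positive definite matrix $C_0$. Given $X_0,\dots,X_t$, DRAM draws $X_{t+1}$ from $Q_{C_t}(X_t,\cdot)$. Here $C_t=C_0$ for $t<n_0$, and
$$C_t=s_d\Big(\frac{\Sigma_t}t+\varepsilon I\Big),\qquad \Sigma_t=\sum_{i=0}^t(X_i-\bar X_t)(X_i-\bar X_t)^T,\qquad t\ge n_0,$$
with $\bar X_t$ the mean of $X_0,\dots,X_t$. This is the algorithm of Haario et al. (2006), with the index of the covariance shifted by one. We take $\varepsilon_0=s_d\varepsilon\wedge\lambda_{\min}(C_0)$, so that $C_t\in\mathcal C$, and write $\tau_t=\tau_{C_t}$.

The first lemma bounds the total amount of adaptation. It uses the determinant argument familiar from least squares theory (Lai and Wei, 1982).

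**Lemma 2.** *If $n,R\ge1$ and $|X_t|\le R$ for all $t\le n$, then $\sum_{t<n}D(C_t,C_{t+1})\le A\log(2nR)$.*

**Proof:** For $t\ge n_0$ the matrices $M_t=tC_t$ increase in the matrix order. Hence
$$D(C_t,C_{t+1})\le\log\det M_{t+1}-\log\det M_t+\log(1+1/t).$$
The sum telescopes, and $\varepsilon_0I\le M_t\le AnR^2I$. The step from $C_0$ to $C_{n_0}$ contributes at most $A\log(2R)$. □

The second lemma shows that the covariance remembers where the chain has been.

**Lemma 3.** *Let $t\ge n_0$. Suppose that each of $B(y,b)$ and $B(y',b)$ contains $X_i$ for at least $k\ge1$ indices $i\le t$. Then, with $c_b>0$ independent of $y,y',k,t$,*
$$C_t\ge c_b\frac kt\,(y-y')(y-y')^T,\qquad\text{and hence}\qquad |y-y'|_{C_t}^2\le \frac{t}{c_bk}.$$

**Proof:** For a unit vector $v$, and $X_i\in B(y,b)$, $X_{i'}\in B(y',b)$,
$$|v\cdot(y-y')|\le|v\cdot(X_i-\bar X_t)|+|v\cdot(X_{i'}-\bar X_t)|+2b.$$
Square this and sum over $k$ pairs in which each index occurs at most twice. We get $k(v\cdot(y-y'))^2\le6v^T\Sigma_tv+12kb^2$. Since $k\le2t$, the right side is at most $c_b^{-1}t\,v^TC_tv$. □

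## 4 DRAM kernels on unbounded supports

We use the following assumption, which says that far from the origin the density grows quickly along some cone of directions.

**Condition (T).** The density $\pi$ is bounded, and there are $r_0,\sigma,\omega>0$ with the following property. For each $|z|\ge r_0$ there is a unit vector $e_z$ such that
$$\pi(x+tv)\ge e^{t|z|^\sigma}\pi(x)\qquad\text{whenever } |x-z|\le\omega,\ \ |v-e_z|\le\omega,\ \ 0\le t\le\omega .$$

Every bounded density with bounded support satisfies (T), since the right side vanishes for large $|z|$. Saksman and Vihola (2010, Theorem 10) consider positive, bounded, differentiable densities such that, for some $\sigma>0$,
$$\lim_{|x|\to\infty}\frac{x\cdot\nabla\log\pi(x)}{|x|^{1+\sigma}}=-\infty,\qquad \limsup_{|x|\to\infty}\frac{x\cdot\nabla\pi(x)}{|x|\,|\nabla\pi(x)|}<0.\tag{2}$$
These satisfy (T) with $e_z=-z/|z|$. Indeed, for small $\omega$ and large $|z|$, we have $v\cdot\nabla\log\pi\ge c|\nabla\log\pi|\ge|z|^\sigma$ on $B(z,3\omega)$.

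Assume (T) in this section. We may take $\sigma,\omega\le1\le r_0$ and $\exp(\omega r_0^\sigma)\ge2$. Put
$$U=\log(\sup\pi/\pi),\qquad V_s=e^{sU}.$$
Fix a bounded set $E_0$ of positive volume with $\inf_{E_0}\pi>0$.

**Lemma 4.** *We have $\pi(x)\le Ae^{-c|x|}$. If $x\in S$, $|x|\ge2r_0$ and $0\le\ell\le|x|/2$, then*
$$\mathrm{vol}\{y\in B(x,\ell+2):\pi(y)\ge2\pi(x)\}\ge c(1+\ell).$$

**Proof:** Start from $y_0=x\in S$, and set $y_{i+1}=y_i+\omega e_{y_i}$ as long as $|y_i|\ge r_0$. By (T), $\pi\ge2\pi(y_i)$ on $B(y_{i+1},\omega^2)$. As $\pi$ is bounded, the sequence stops. It takes at least $(|x|-r_0)/\omega$ steps, which proves the first claim.

For $|x|\ge2r_0$, the distances $|y_i-x|$, $i\ge1$, go from $\omega$ to more than $|x|/2$ in increments of at most $1$. So for each integer $k$ with $0\le4k\le\ell$, one of them lies in $[4k,4k+1]$. The corresponding balls $B(y_i,\omega^2)$ are disjoint and lie in the required set. □

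Negative powers of $\pi$ are classical drift functions (Roberts and Tweedie, 1996; Jarner and Hansen, 2000). The determinant scaling, and the comparison of a boundary layer with its inward neighbourhood, come from Saksman and Vihola (2010). The next lemma covers the second stage and condition (T). It also contains an extra factor $w_C$, which is needed for the optimal exponent.

**Lemma 5.** *Let $s_0=\sigma/(16(d+1))$ and $w_C(x)=1+\min\{|x|,\lambda_{\min}(C)^{1/2}\}$. For each $s\in(0,s_0]$ there are $c,A$ such that*
$$\mathcal L_CV_s\le-c\,w_CV_s+A\qquad\text{on $S$, for all } C\in\mathcal C .$$

**Proof:** Fix $x$, and write $\rho(y)=\pi(y)/\pi(x)$, $j(y)=j_C(x,y)$ and $W=\int_{\{\rho\ge2\}}j$. Then
$$\frac{\mathcal L_CV_s(x)}{V_s(x)}\le-(1-2^{-s})W+\int_{\{0<\rho<1\}}j\rho^{-s}.\tag{3}$$

If $\pi(x)$ is small enough, then $W\ge c\,w_C(x)$. For $|x|\ge2r_0$, use Lemma 1(a) and Lemma 4 with $\ell=\min\{|x|/2,\lambda_{\min}(C)^{1/2}\}$, noting that $g_C\ge c$ on $B(0,\ell+2)$. For $|x|<2r_0$, integrate over $E_0$.

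Let $r$ be large. We split the integral in (3) into three parts. Since $j\rho^{-s}\le A\rho^{1/2}$ on its domain, the part $|y|\le r$ is at most
$$A\,\mathrm{vol}\{|y|\le r:\ 0<\pi(y)<\pi(x)\},$$
which tends to $0$ with $\pi(x)$. The part where $|y|>r$ and $\rho\le|y|^{-2d-2}$ is at most $A/r$. There remains
$$\Lambda=\{y:\ |y|>r,\ |y|^{-2d-2}<\rho(y)<1\}.$$

Tile $\mathbb R^d$ by congruent cubes of diameter $\omega$. Let $Z$ be a cube meeting $\Lambda$, with centre $z$, and put $\zeta=|z|^{\sigma/4}$ and $N=\lfloor\zeta\rfloor$. For large $r$, condition (T) gives
$$\rho(y+i\zeta^{-3}e_z)\ge e^\zeta\rho(y)\ge2\qquad(y\in\Lambda\cap Z,\ 1\le i\le N).$$
So these $N$ translates of $\Lambda\cap Z$ lie in $B(z,2)\cap\{\rho\ge2\}$. They are pairwise disjoint, since an overlap would put a point $y+i\zeta^{-3}e_z$ of this form in $\Lambda$, where $\rho<1$. Lemma 1(b) with $\eta=\zeta^{-2}$ yields
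$$N\int_{\Lambda\cap Z}j\le A\int_{B(z,2)\cap\{\rho\ge2\}}j+ANe^{-|z|^\sigma}.$$
On $\Lambda\cap Z$ we have $\rho^{-s}\le|y|^{\sigma/8}\le2\zeta^{1/2}$. The balls $B(z,2)$ have bounded overlap, so summing over the cubes gives
$$\int_\Lambda j\rho^{-s}\le Ar^{-\sigma/8}W+A\sum_{|z|>r-1}|z|e^{-|z|^\sigma}.$$

Recall that $W\ge c$ when $\pi(x)$ is small. We can therefore choose first $r$, and then $a>0$, so that the integral in (3) is at most $(1-2^{-s})W/2$ whenever $\pi(x)\le a$. This proves the claim for such $x$.

On $\{\pi>a\}$ the function $w_CV_s$ is uniformly bounded, and $\mathcal L_CV_s\le Aa^{-1}\int\pi^{1-s}<\infty$ by Lemma 4. □

We recall the quantitative form of Harris' theorem.

**Theorem 6** (Hairer and Mattingly, 2011, Theorem 1.3). *Let $G$ be a Markov kernel and $V\ge0$ a finite function with $GV\le\lambda V+K$, where $0<\lambda<1$. Suppose that $G(x,\cdot)\ge a\mu_0$ on $\{V\le v\}$, for a probability measure $\mu_0$, some $a\in(0,1)$ and some $v>2K/(1-\lambda)$. Then $G$ contracts the distance $\int(1+bV)\,d|\mu-\mu'|$ between probability measures by a factor $\bar a<1$. The constants $b>0$ and $\bar a$ depend only on $\lambda,K,a,v$.*

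From now on $V=V_{s_0}$. As in Andrieu and Moulines (2006), we use the Poisson equation and its dependence on the parameter. In the time scale $\tau_C$ the bounds are uniform on all of $\mathcal C$.

**Lemma 7.** *If $|f|\le1$ and $\pi(f)=0$, there are functions $h_C$ on $S$, $C\in\mathcal C$, with*
$$-\mathcal L_Ch_C=f,\qquad|h_C|\le AV^{1/4},\qquad|h_C-h_{C'}|\le A\,D(C,C')V^{1/2}.$$
*The constant $A$ does not depend on $f$.*

**Proof:** Fix $s\in(0,s_0]$ and use the norm $\|F\|_s=\sup_S|F|/V_s$. Let
$$G_C=\sum_{i\ge0}\frac{\tau_C^i}{(1+\tau_C)^{i+1}}Q_C^i .$$
By Lemma 5, $Q_C^iV_s\le V_s+iA$, so the series converges in operator norm to $(I-\mathcal L_C)^{-1}$. It is a Markov kernel preserving $\pi$. Applying it to $(1+c)V_s\le(I-\mathcal L_C)V_s+A$ gives $G_CV_s\le(V_s+A)/(1+c)$.

Keeping only the paths with exactly one accepted move gives
$$G_C(x,dy)\ge\frac{j_C(x,y)\,dy}{[1+\tau_C(1-r_C(x))]\,[1+\tau_C(1-r_C(y))]}.$$
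Each set $\{V_s\le v\}$ is bounded, and $\pi$ is bounded below on it. By (1) and Lemma 1(a), we have $G_C(x,dy)\ge c_v1_{E_0}(y)\,dy$ on this set, with $c_v>0$ independent of $C$.

Apply Theorem 6 to $\delta_x$ and $\pi$, noting that $\pi(V_s)<\infty$. It shows that the operators $H_CF=\sum_{i\ge1}(G_C^iF-\pi(F))$ are bounded in $\|\cdot\|_s$, uniformly in $C$. Since $-\mathcal L_CG_C=I-G_C$, we have
$$-\mathcal L_CH_CF=-H_C\mathcal L_CF=F-\pi(F).$$

Put $h_C=H_Cf$ and $s=s_0/4$. This gives the first two claims, and also
$$h_{C'}-h_C=H_C(\mathcal L_{C'}-\mathcal L_C)h_{C'}.$$
For $0\le u\le1$ we have $\alpha(x,y)\le(\pi(y)/\pi(x))^u$. Using $u=s$ and $u=2s$, we get $\alpha(x,y)(V_s(x)+V_s(y))\le2V_{2s}(x)e^{-sU(y)}$. The function $e^{-sU}$ is integrable, so Lemma 1(c) gives $\|(\mathcal L_{C'}-\mathcal L_C)h_{C'}\|_{2s}\le AD(C,C')$. The bound for $H_C$ in $\|\cdot\|_{2s}$ finishes the proof. □

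## 5 Ergodicity of DRAM

Assume (T) until Corollary 10 has been proved. The tails enter through the radius
$$R(L)=1\vee\sup\{|x|:\ \pi(x)\ge e^{-L}\sup\pi\},$$
which is at most $A(1+L)$ by Lemma 4.

Let $n\ge2$ and $L\ge\log n$. Lemma 5 gives $EV(X_t)\le A(1+t)$. By Markov's inequality and a union bound, there is a constant $A_0$ such that
$$\Omega=\Big\{\max_{t\le n}U(X_t)\le A_0L\Big\}\qquad\text{satisfies}\qquad P(\Omega^c)\le An^2e^{-s_0A_0L}\le e^{-L}/4 .$$
On $\Omega$ we have $|X_t|\le R(A_0L)$ for $t\le n$. Lemma 2 then gives $\sum_{t<n}D(C_t,C_{t+1})\le AL$.

The following lemma applies the multiplicative functional of Donsker and Varadhan (1975) to a test function that changes with the covariance.

**Lemma 8.** *Let the functions $\varphi_C$, $C\in\mathcal C$, satisfy*
$$\tfrac12\le\varphi_C\le A_1V,\qquad|\log\varphi_C-\log\varphi_{C'}|\le A_1D(C,C').\tag{4}$$
*Put $F_C=1-Q_C\varphi_C/\varphi_C$ and fix $t_0<n$. On $\Omega$, outside an event of probability at most $e^{-L}/4$,*
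$$\sum_{i=t_0}^{t-1}F_{C_i}(X_i)\le AL\qquad\text{for all } t_0<t\le n.$$
*The constant $A$ depends on the family $(\varphi_C)$ only through $A_1$.*

**Proof:** The product $Z_t=\prod_{i=t_0}^{t-1}\varphi_{C_i}(X_{i+1})/Q_{C_i}\varphi_{C_i}(X_i)$ is a positive martingale with mean one. By the maximal inequality, it stays below $4e^L$ with probability at least $1-e^{-L}/4$. Since $-\log u\ge1-u$,
$$\log Z_t\ge\sum_{i=t_0}^{t-1}F_{C_i}(X_i)+\log\frac{\varphi_{C_t}(X_t)}{\varphi_{C_{t_0}}(X_{t_0})}+\sum_{i=t_0}^{t-1}\log\frac{\varphi_{C_i}(X_{i+1})}{\varphi_{C_{i+1}}(X_{i+1})}.$$
On $\Omega$, the last two terms are at least $-AL$ by (4). □

We can now state the main result. Recall that $\kappa=d(d+1)/(d+2)$, and set
$$\psi_1(u)=(1+u)^{1/4},\qquad\psi_2(u)=\sqrt{\log(e+u)},\qquad\psi_d(u)=1\quad(d\ge3).$$

**Theorem 9.** *Let $\pi$ satisfy (T). There are constants $A_0,A$ such that, for all $|f|\le1$, $n\ge2$ and $L\ge\log n$, with probability at least $1-e^{-L}$,*
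$$|I_n-\pi(f)|\le A\left(\sqrt{\frac Ln}+\frac mn\,\psi_d\Big(\frac nm\Big)\right),\qquad\text{where } m=L\,R(A_0L)^\kappa .$$

**Proof:** Write $R=R(A_0L)$. Replacing $f$ by $(f-\pi(f))/2$, we may assume $\pi(f)=0$. Put $t_0=\lceil m\rceil$. The claim is trivial if $t_0\ge n$, so suppose $t_0<n$.

*Step 1: the size of the covariance.* Put $\theta=R^{-d-1}$, $u_C=1\wedge\theta\tau_C$ and $\varphi_C=1+u_CV$. Then (4) holds, and Lemma 5 gives
$$F_C\ge\frac{u_C}{\tau_C}\,\frac{c\,w_CV-A}{1+u_CV}\ge c\min\Big\{\frac{w_C}{\tau_C},\ \theta V\Big\}-A\theta .$$
On $\Omega$, for $x=X_t$ and $C=C_t$, we have $|x|\le R$ and $C\le AR^2I$. Hence $\tau_C\le AR^{d-1}\lambda_{\min}(C)^{1/2}$, and
$$\frac{w_C(x)}{\tau_C}\ge cR^{1-d}\min\Big\{\frac{|x|}{\lambda_{\min}(C)^{1/2}},1\Big\}\ge cR^{-d}|x|\ge c\,\theta|x|^2 .$$
Also $V(x)\ge c|x|^2$ by Lemma 4. Thus $F_C(x)\ge\theta(c|x|^2-A)$ along the path.

By Lemma 8, on $\Omega$ and outside an event of probability at most $e^{-L}/4$,
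$$\sum_{i\le t}|X_i|^2\le A(t+LR^{d+1})\qquad(1\le t\le n).$$
It follows that $C_t\le A(1+LR^{d+1}/t)I$. The exponent $\kappa$ satisfies $(d+1-\kappa)d/2=\kappa$, so
$$\tau_t\le\bar\tau_t:=A\big(1+R^\kappa(m/t)^{d/2}\big)\qquad(1\le t\le n).\tag{5}$$

*Step 2: the fluctuations.* By Lemmas 5 and 7, fix constants with $\mathcal L_CV\le-c_1V+b_1$ and $|h_C|\le b_2V^{1/2}$. Set $M=\max\{b_2^2,2b_2/c_1\}$. For a new parameter $\theta>0$ put
$$u_C=\min\{\theta\tau_C,\ c_1/2\},\qquad\varphi_C=1+u_Ch_C+Mu_C^2V .$$
Since $|u_Ch_C|\le\frac12(1+Mu_C^2V)$, the ratio $\varphi_C/(1+Mu_C^2V)$ lies in $[\frac12,\frac32]$. If $D=D(C,C')\le1$, Lemma 7 gives
$$|\varphi_C-\varphi_{C'}|\le AD(u_CV^{1/2}+u_C^2V)\le AD\varphi_C.$$
If $D>1$, then $\varphi_{C'}\le3e^{dD}\varphi_C$. So (4) holds uniformly in $\theta$ and $f$.

Suppose that $\theta\tau_C\le c_1/2$. Then
$$\varphi_C-Q_C\varphi_C\ge\theta f+M\theta u_C(c_1V-b_1).$$
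Moreover $|\varphi_C-1|\le u_C(b_2+Mu_C)V\le Mc_1u_CV$. Combining the two bounds gives $\varphi_C-Q_C\varphi_C\ge\theta f\varphi_C-Mb_1\theta u_C$, and therefore
$$F_C\ge\theta f-2Mb_1\theta^2\tau_C .$$

Let $\Theta=\sum_{t=t_0}^{n-1}\bar\tau_t$ and choose $\theta=\min\{c_1/(2\bar\tau_{t_0}),\sqrt{L/\Theta}\}$. On the event that $\Omega$ and (5) hold, and outside a further event of probability at most $e^{-L}/4$, Lemma 8 gives
$$\sum_{t=t_0}^{n-1}f(X_t)\le\frac{AL}\theta+A\theta\Theta\le A\big(\sqrt{L\Theta}+L\bar\tau_{t_0}\big).$$
The same holds for $-f$. The four exceptional events have total probability at most $e^{-L}$.

The first $t_0$ terms of the sum contribute at most $Am$. By (5), $L\bar\tau_{t_0}\le Am$ and
$$L\Theta\le AnL+Am\sum_{m\le t\le n}(m/t)^{d/2}\le AnL+Am^2\psi_d(n/m)^2 .$$
Division by $n$ completes the proof. □

**Corollary 10.** *Let $\pi$ satisfy (T), let $f$ be bounded and let $\delta>0$.*

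*(a) Almost surely, $I_n-\pi(f)=O(\sqrt{\log n/n})$.*

*(b) If $\pi(x)\le Ae^{-c|x|^p}$ with $p>1$, then $P(|I_n-\pi(f)|>\delta)\le\exp(-cn^{p/(p+\kappa)})$ for large $n$.*

*(c) If $\pi$ has bounded support, then $P(|I_n-\pi(f)|>\delta)\le e^{-cn}$ for large $n$.*

**Proof:** For $m\le n$, the second term in Theorem 9 is at most $A(m/n)^{3/4}$. For (a), take $L=2\log n$, so that $m\le A(\log n)^{1+\kappa}$, and apply the Borel–Cantelli lemma. In case (b) we have $R(A_0L)\le AL^{1/p}$, and we take $L=(\eta n)^{p/(p+\kappa)}$. In case (c) the radius is bounded, and we take $L=\eta n$. In both cases $L\le m\le A\eta n$, so a small enough $\eta>0$ gives the claim. □

To prove a converse of (c), we estimate the probability of staying in a set where $f$ is too large. Let $f$ be bounded and
$$0<\delta<\operatorname{ess\,sup}_\pi f-\pi(f).\tag{6}$$
Such a $\delta$ exists unless $f$ is $\pi$-almost surely constant. Fix a bounded set $E$ of positive volume with $\inf_E\pi>0$ and $\inf_Ef>\pi(f)+\delta$.

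**Lemma 11.** *If $\pi$ is bounded, then $Q_C(x,E)\ge e^{-A/\tau_C}$ for all $x\in E$ and $C\in\mathcal C$.*

**Proof:** By (1) and Lemma 1(a), $Q_C(x,E)\ge\max\{1-A/\tau_C,\ c/\tau_C\}$. Use the first bound when $\tau_C\ge2A$ and the second otherwise. □

**Theorem 12.** *For an arbitrary probability density $\pi$ on $\mathbb R^d$, the following are equivalent.*

*(i) For all bounded $f$ and all $\delta>0$, $\limsup_n\frac1n\log P(|I_n-\pi(f)|>\delta)<0$.*

*(ii) $\pi$ agrees almost everywhere with a bounded function of bounded support.*

*Moreover, if $\pi$ is bounded and gives positive mass to the complement of every ball, then $\frac1n\log P(I_n-\pi(f)>\delta)\to0$ for every bounded $f$ and every $\delta$ as in (6).*

**Proof:** Changing $\pi$ on a null set that avoids $x_0$ does not change the law of the chain. So (ii) implies (i) by Corollary 10(c).

Suppose that $\pi$ is not essentially bounded. Take $f=1_{\{\pi>M_0\}}$, with $M_0$ so large that $\pi(f)\le1/2$. For every large $M$, the event $\pi(X_1)>M$ has positive probability. By (1), the chain then stays at $X_1$ with probability at least $1-A/M$ per step. Hence
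$$\liminf_n\tfrac1n\log P(I_n-\pi(f)>1/4)\ge\log(1-A/M).$$
Letting $M\to\infty$ shows that (i) fails.

It remains to prove the last assertion, which also covers the other way in which (ii) can fail. Fix a small $\eta>0$, and let $k=\lceil\eta n\rceil$. Choose a distant point $z$ such that $B(z,1)$ has positive $\pi$-mass. Consider the event
$$X_1,\dots,X_k\in B(z,1),\qquad X_{k+1},\dots,X_n\in E .$$
For small $\eta$ and large $n$, it implies $I_n>\pi(f)+\delta$. Below, only constants with subscript $z$ depend on $z$, and none depends on $\eta$.

While $X_1,\dots,X_t\in B(z,1)$, we have $C_t\le A(1+|z-x_0|^2/t)I$. Draw both candidates in advance. They both fall in $B(z,1)$ with probability at least $c\tau_t^{-2}$, and then $X_{t+1}\in B(z,1)$ whatever is accepted. The first $k$ steps thus have probability at least $c_ze^{-Ak}$. The step into $E$ has probability at least $c_z$.

For the remaining steps use Lemma 11. Always $\tau_t\ge1$. For $2k\le t\le n$, Lemma 3 gives $C_t\ge c\eta\,zz^T$, so that $\tau_t\ge c\sqrt\eta\,|z|$. Therefore
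$$\liminf_n\frac1n\log P(I_n-\pi(f)>\delta)\ge-A\eta-\frac A{\sqrt\eta\,|z|}.$$
Let $|z|\to\infty$ and then $\eta\to0$. □

**Remark.** Corollary 10(a) contains Theorem 4 of Haario et al. (2006). The implication (ii) ⇒ (i) could also be derived from Azuma's inequality and the martingale decomposition described by Laitinen and Vihola (2026), so the substance of Theorem 12 is its converse part.

If (T) holds and the covariance is frozen, Step 2 above, with $t_0=0$ and constant $\bar\tau_t$, gives exponential decay. For these targets the loss of the exponential rate is therefore caused by the adaptation.

## 6 Examples

We now show that Corollary 10(b) cannot be improved. In this section $p>1$, and $\pi$ is positive and bounded, with
$$U(x)\ge c|x|^p-A,\qquad|U(x)-U(y)|\le A(1+|x|+|y|)^{p-1}|x-y|.\tag{G}$$
Every nondegenerate Gaussian density satisfies (T), and satisfies (G) with $p=2$.

We first need a criterion under which both stages reject with probability bounded below.

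**Lemma 13.** *For every $b>0$ there is $c_b>0$ with the following property. If $v$ is a unit vector and $\alpha(x,y)\le c_b$ whenever $v\cdot(y-x)\ge b$, then $r_C(x)\ge c_b$ for all $C\in\mathcal C$.*

**Proof:** The half-space in question has mass at least some $a\in(0,1/2]$ under both $N(x,C)$ and $N(x,\gamma C)$, uniformly in $C$ and $v$. Take $c_b=a^2/4$. The first stage rejects with probability $r_1\ge a/2$, and $J_C(x,y)\le r_1\wedge\alpha(x,y)$. Hence
$$r_C(x)=\int q_{\gamma C}(y-x)\,(r_1-J_C(x,y))\,dy\ge a(a/2-c_b)\ge c_b.\qquad\square$$

Both examples force the chain along a prescribed route. Let $\nu\in\{0,d-1\}$, and for large $n$ define $R$ and $T$ by
$$n=R^{\,p+d(\nu+2)/(d+2)},\qquad T=\lceil R^{p+\nu}\rceil .$$
Since $\nu<d$, we have $T=o(n)$. We shall choose points $z_1,\dots,z_d$ with
$$|z_i|\le AR,\qquad|\det(z_1,\dots,z_d)|\ge cR^d.\tag{7}$$

Say that the chain *follows* the centres $y_1,y_2,\dots$ if $X_t\in B(y_t,1)$ for each $t$. The route has three phases.

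1. The first $n_0$ centres are $0$. Then, for $i=1,\dots,d$ in turn, the centres are $2^{-K}z_i,\,2^{-K+1}z_i,\dots,z_i,\,0$, where $K=\lceil\log_2R\rceil$. This phase ends at a time $t_1\le A\log R$.
2. For at most $AT$ steps the centres are taken from $z_1,\dots,z_d$, each at least $T$ times. Their order depends on the example.
3. The centres return to $0$ in $\lceil R\rceil$ equal steps. The chain then enters $E$ and stays there until time $n$.

Along the route $C_t\le AR^2I$. So Lemma 1(a) gives, for $x\in B(y,1)$,
$$Q_{C_t}(x,B(y',1))\ge cR^{-d}\exp\big(-|y'-y|_{C_t}^2-\Delta(y,y')\big).\tag{8}$$
Here $\Delta(y,y')$ is the oscillation of $U$ on $B(y,1)\cup B(y',1)$. By (G), it is at most $A(1+|y|+|y'|)^{p-1}(1+|y-y'|)$.

**Lemma 14.** *Assume (G) and (7). Suppose that, given any path following phase 1, the chain follows phase 2 with probability at least $e^{-AR^p}$. Then, for bounded $f$, $\delta$ as in (6) and large $n$,*
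$$P(I_n-\pi(f)>\delta)\ge e^{-AR^p}.$$

**Proof:** The first $n_0$ steps have probability at least $c$. In each later step of phase 1, the displacement $y'-y$ either has bounded length or equals $\pm y$. As the centres $y$ and $0$ have both been visited, Lemma 3 gives $|y'-y|^2_{C_t}\le A\log R$. By (8), the negative logarithm of the probability of phase 1 is at most
$$A\log^2R+A\sum_{k=0}^K(1+2^{-k}R)^p\le AR^p.$$

In phase 3, each step of the return has probability at least $cR^{-d}e^{-AR^{p-1}}$, and the step into $E$ has probability at least $cR^{-d}$. Since $p>1$, the product is at least $e^{-AR^p}$.

Now let $t$ be the time at which the final stay in $E$ comprises $i\ge1$ states. Then $t\le A(i\vee T)$. Lemma 3 gives
$$C_t\ge c\frac{i\wedge T}t\,z_1z_1^T,\qquad C_t\ge c\frac Tt\,(z_l-z_1)(z_l-z_1)^T\quad(2\le l\le d).$$
Average these $d$ inequalities and take determinants. By (7), $\det C_t\ge cR^{2d}(T/t)^d(1\wedge i/T)$. Thus $1/\tau_t\le AR^{-d}(T/i)^{1/2}$ for $i\le T$, and $1/\tau_t\le AR^{-d}(i/T)^{d/2}$ for $i>T$. Summing over the stay gives
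$$\sum\frac1{\tau_t}\le AR^{-d}\big(T+n^{1+d/2}T^{-d/2}\big)\le AR^p,$$
by the definition of $R$. By Lemma 11, the stay has probability at least $e^{-AR^p}$.

Only $O(T)=o(n)$ states on the route lie outside $E$. Hence $I_n>\pi(f)+\delta$ on the route when $n$ is large. □

### 6.1 Example 1: Gaussian and similar targets

**Theorem 15.** *Assume (G), let $f$ be bounded, and let $\delta$ satisfy (6). For large $n$,*
$$P(I_n-\pi(f)>\delta)\ge\exp\big(-An^{p/(p+\kappa')}\big),\qquad\kappa'=\frac{2d}{d+2}.$$
*If $d=1$ and (T) also holds, then for large $n$*
$$c\,n^{3p/(3p+2)}\le-\log P(|I_n-\pi(f)|>\delta)\le A\,n^{3p/(3p+2)}.$$

**Proof:** Take $\nu=0$. Choose successively a unit vector $v_i$ orthogonal to $z_1,\dots,z_{i-1}$, and a minimizer $z_i$ of $y\mapsto U(y)-R^{p-1}v_i\cdot y$.

Comparison with $y=0$ gives $|z_i|\le AR$. Comparison with $y=\eta Rv_i$, for a small fixed $\eta$, shows that the minimum is at most $-cR^p$. Since $U\ge0$, this gives $v_i\cdot z_i\ge cR$. So $z_i$ is at distance at least $cR$ from the span of its predecessors, which proves (7).

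For $x\in B(z_i,1)$, minimality and (G) give
$$U(y)-U(x)\ge R^{p-1}\big(v_i\cdot(y-x)-A\big).$$
By Lemma 13, $r_C(x)\ge c$ for all $C\in\mathcal C$ when $R$ is large.

In phase 2, use $z_1$ for $T$ steps, then $z_2$ for $T$ steps, and so on. The steps without a change of centre have total probability at least $e^{-AT}\ge e^{-AR^p}$. At each of the $d$ changes, both centres were visited in phase 1, so Lemma 3 gives $|y'-y|^2_{C_t}\le AT$. By (8), each change has probability at least $e^{-AR^p}$.

Lemma 14 now gives the first claim. For $d=1$ we have $\kappa=\kappa'=2/3$, and the second claim follows from Corollary 10(b). □

For the standard normal target on the line, the error probability is therefore $\exp(-\Theta(n^{3/4}))$.

### 6.2 Example 2: a worst case in every dimension

In higher dimensions the chain can wait in the tails for longer at the same cost. If the contours of $\pi$ have pointed tips, then a chain with a large covariance rejects almost all proposals made from a tip. Put
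$$\Phi(x)=2\|x\|_1-\|x\|_\infty,\qquad\tilde\Phi=\Phi*\chi,\qquad\pi\propto\exp(-\tilde\Phi^{\,p}),\tag{9}$$
where $\chi$ is a smooth probability density supported in $B(0,1)$.

**Theorem 16.** *For every $d\ge1$ and $p>1$, the density (9) is smooth and satisfies (2), (T) and (G). For bounded $f$, $\delta$ as in (6) and large $n$,*
$$c\,n^{p/(p+\kappa)}\le-\log P(|I_n-\pi(f)|>\delta)\le A\,n^{p/(p+\kappa)}.$$

**Proof:** The function $\Phi$ is Lipschitz and homogeneous of degree one, with $\Phi(x)\ge\|x\|_1\ge|x|$. So $\tilde\Phi$ is smooth, positive and Lipschitz, and $|\tilde\Phi-\Phi|\le A$. Euler's identity gives $x\cdot\nabla\tilde\Phi(x)\ge|x|-A$. This proves (G), and also (2) for any $0<\sigma<p-1$. Hence (T) holds, and the left inequality is Corollary 10(b).

For the right inequality we may assume $d\ge2$, by Theorem 15. Take $\nu=d-1$, and let $z_i$ be $R$ times the $i$th coordinate vector. Write $\mathbf 1=(1,\dots,1)^T$.

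*Rejection at a tip.* Let $x\in B(z_i,1)$. Then $\tilde\Phi(x)=R+O(1)$. So there is a constant $b$ such that $\alpha(x,y)\le e^{-R^{p-1}}$ for $y$ outside $Y=\{\Phi\le R+b\}$. Since $\Phi(y)\ge\mathbf 1\cdot y$, Lemma 13 with $v=\mathbf 1/\sqrt d$ gives $r_C(x)\ge c$ for large $R$.

We need a finer bound as well. If $y\in Y$ and $|\mathbf 1\cdot(y-x)|\le h$, then
$$R-\sqrt d-h\le\|y\|_1\le\Phi(y)\le R+b .$$
In particular $\|y\|_1-\|y\|_\infty=\Phi(y)-\|y\|_1\le h+A$. So $y$ lies within $A(1+h)$ of one of the points $\pm z_l$, and the set of such $y$ has volume at most $A(1+h)^d$.

Put $\xi_C=(\mathbf 1^TC\mathbf 1)^{1/2}\ge\sqrt{\varepsilon_0}$. By the Cauchy–Schwarz inequality, $|y-x|_C\ge|\mathbf 1\cdot(y-x)|/\xi_C$. Summing over the slabs $k\xi_C\le|\mathbf 1\cdot(y-x)|<(k+1)\xi_C$ gives $\int_Yg_{\bar\gamma C}(y-x)\,dy\le A\xi_C^d$. By Lemma 1(a) and $r_C(x)\ge c$,
$$-\log r_C(x)\le A(1-r_C(x))\le A\,\xi_C^d/\tau_C+Ae^{-R^{p-1}}.\tag{10}$$

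*Phase 2.* Use rounds $k=0,1,\dots,\lceil\log_2T\rceil$. In round $k$, each of $z_1,\dots,z_d$ in turn is the centre for $2^k$ steps. At any time $t$ of this phase, every $z_i$ has been a centre at least $1\vee(t-t_1)/(2d)$ times, counting phase 1.

The first step, from $0$ to $z_1$, has probability at least $e^{-AR^p}$ by Lemma 3 and (8). There are $O(\log R)$ further changes of centre. For each of them $|z_i-z_l|^2_{C_t}\le A\log R$ by Lemma 3, and $\Delta(z_i,z_l)\le AR^{p-1}$. By (8), together they have probability at least $e^{-AR^p}$.

At all other steps we ask the chain to stay where it is. Those with $t<2t_1$ have total probability at least $e^{-A\log R}$. For $t\ge2t_1$, Lemma 3 gives
$$C_t\ge c\Big(I+\sum_{l=2}^d(z_l-z_1)(z_l-z_1)^T\Big),\qquad\text{so}\qquad\tau_t\ge cR^{d-1}.$$
The quantity $|\mathbf 1\cdot X_i-R|$ is at most $AR$ for $i\le t_1$, and at most $\sqrt d$ in phase 2. Hence $\xi_{C_t}^2\le A(1+R^2t_1/t)$. Since $d\ge2$, (10) gives
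$$-\log r_{C_t}(X_t)\le AR^{1-d}+AR\,t_1/t .$$
The sum over $t\le AT$ is at most $ATR^{1-d}+AR\log^2R\le AR^p$.

Lemma 14 therefore applies. With $\nu=d-1$ we have $R^p=n^{p/(p+\kappa)}$, which completes the proof. □

## 7 Conclusions

The boundedness assumptions in the original ergodic theorem for DRAM are not needed for convergence, but they are exactly what is needed for exponentially small error probabilities. Under (T), with tails $O(e^{-c|x|^p})$, the error probability is at most $\exp(-cn^{p/(p+\kappa)})$. This exponent is optimal over the class in every dimension. It is the same for AM and for every second-stage scale $\gamma$, because a second proposal proportional to an inflated covariance is itself inflated.

For $d\ge2$ we have not found the exact exponent of each individual target. For Gaussian targets our bounds place it between $2(d+2)/(d^2+3d+4)$ and $(d+2)/(2d+2)$. We have not treated unbounded test functions, the case $\varepsilon=0$, or more than two stages. It would also be useful to know whether a second stage with a fixed covariance restores exponential decay.
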